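# Half of local faithfulness is free: sharp guarantees for disappearing genetic associations

Claude

*Autonomous unpublished manuscript*

## 1 Notation and background

The ExSep rule of Amar et al. [1] concludes that a trait $X$ affects a trait $Y$ when a genetic association with $Y$ disappears after adjustment for $X$. It rests on an assumption called *local faithfulness*, proposed as a relaxation of faithfulness. We ask how much this assumption really assumes.

In linear models with generic error variances it has two very different halves. The half that ExSep uses is true for **every** choice of causal coefficients. The other half, in fully observed acyclic models, is equivalent to faithfulness. We then determine exactly how often a *nearly* disappearing association can mislead. The answer does not depend on the size of the graph.

**Graphs.** Bold letters denote sets, and nodes are identified with their random variables. $An(\mathbf S)$ is the set of ancestors of $\mathbf S$, including $\mathbf S$. A *walk* may repeat nodes, whereas a *path* may not. Either is *open* given $\mathbf S$ if all its colliders lie in $An(\mathbf S)$ and none of its non-colliders lies in $\mathbf S$. Otherwise it is *blocked*. A set *d-separates* two nodes if it blocks all paths between them. In an acyclic graph, $\mathbf S$ d-separates $a$ and $b$ if and only if it separates them in the moral graph of $An(\{a,b\}\cup\mathbf S)$, obtained by joining parents of a common child and dropping directions [3].

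**Causal models.** We study linear models $Z=BZ+\epsilon$, whose errors are independent and centered with variances $\omega_i>0$. The diagram has the edge $j\to i$ exactly when $B_{ij}\ne0$. It has no self loops, but cycles and hidden nodes are allowed. We write $\mathrm{Cov}(a,b\mid\mathbf S)$ for the covariance of the residuals after linear regression on $\mathbf S$, and similarly for variances. This is the quantity examined by the linear regression tests of [1].

**Faithfulness.** Faithfulness holds for almost all parameters of a linear acyclic model [2]. Near violations, however, can occupy most of the parameter space of a large graph [4, 5]. Weaker conditions, and recent error guarantees built on them, still exclude some cancellations among coefficients [6–9]. Such cancellations can persist for all error distributions [10]. The distinction between gaining and losing an independence when the conditioning set changes is central to [11], which assumes faithfulness, and to Sadeghi's characterization of faithfulness [12].

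**Instrumental variables.** ExSep is a form of Cooper's LCD rule [13]. Under faithfulness, the same pattern certifies that regression estimates the causal effect [14]. An arbitrarily weak overlooked dependence can nevertheless produce an arbitrarily large error [15], in line with the impossibility of uniform consistency [16]. Existing remedies bound the violations [17] or put a prior on the coefficients [18]. Methods for invalid instruments require enough valid ones, restrictions on pleiotropy, or additional distributional structure [19]. Our interval leaves the graph and all coefficients arbitrary, and treats a single error variance as random.

**Combining p-values.** For $x_1,\dots,x_m\in[0,\infty]$ with order statistics $x_{(i)}$, put $\mathrm{Simes}(x)=\min_i m\,x_{(i)}/i$ [20]. Under arbitrary dependence, Simes' test needs the correction factor $\sum_{i\le m}1/i$ [21]. For two-sided Gaussian tests the factor $e$ suffices [22]. Our setting leads instead to the following theorem.

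**Melas' inequality** ([23], Theorem 1 and equation (1.4)). For a sum $\nu$ of $m$ unit point masses on $\mathbb R$, let $M\nu(x)=\sup_{r>0}\nu([x-r,x+r])/(2r)$. Then for all $\lambda>0$,
$$|\{M\nu>\lambda\}|\le \frac{Cm}{\lambda},\qquad C=\frac{11+\sqrt{61}}{12}=1.5675\ldots,$$
where $|\cdot|$ is Lebesgue measure. No smaller constant works for all $m$ and $\nu$.

By dilation, the constant is sharp however $\lambda$ is prescribed as a function of $m$. If $d_j$ is the distance from $x$ to the $j$th mass, then $M\nu(x)=\max_i i/(2d_{(i)})$.

## 2 Graphical analysis of local faithfulness

### 2.1 Input data

The observed nodes are genetic variants, traits $\mathbf T$, and covariates $\mathbf W$. As in [1], no trait is an ancestor of a variant or of a covariate, and there is no selection bias. We work with population covariances, and treat sampling error in Section 3.3.

### 2.2 Assumptions

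**(A1)** Every principal submatrix of $I-B$ is invertible.

This says that the equations are uniquely solvable under every intervention. It is automatic for acyclic diagrams, and we assume it throughout.

**(A2)** The variances are *generic*: with $B$ fixed, every partial covariance that is not identically zero as a function of $\omega$ is nonzero at the true $\omega$.

Partial covariances are rational functions of $\omega$. Hence for every $B$, however finely tuned, (A2) holds outside a Lebesgue null set. We assume (A2) in Section 2 only.

**Definition 2.1.** For a variant $G$, a trait $Y$, and $\mathbf S,\mathbf S'\subseteq\mathbf T\setminus\{Y\}$, consider the statement:

> **(LF)** If $\mathrm{Cov}(G,Y\mid\mathbf S)\neq0$ and $\mathrm{Cov}(G,Y\mid\mathbf S')=0$, then some path between $G$ and $Y$ is open given $\mathbf S$ and blocked given $\mathbf S'$.

*Local faithfulness of order $k$* [1] requires (LF) whenever $|\mathbf S\setminus\mathbf S'|\le k$ and $|\mathbf S'\setminus\mathbf S|\le k$. We call the case $\mathbf S\subset\mathbf S'$ its *disappearing half* and the case $\mathbf S'\subset\mathbf S$ its *emerging half*. The pair $(G,Y)$ is *faithful* if every $\mathbf S\subseteq\mathbf T\setminus\{Y\}$ with $\mathrm{Cov}(G,Y\mid\mathbf S)=0$ d-separates $G$ and $Y$.

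### 2.3 The results: an overview

1. **Disappearing associations.** The disappearing half holds at every order, with cycles, hidden nodes and exact cancellations allowed (Theorem 2.1).
2. **Emerging associations.** Without cycles or hidden nodes, the emerging half of order 1 is already equivalent to faithfulness (Theorem 2.2).
3. **Near disappearance.** The fraction of an association that survives adjustment gives a p-value. Any number of arbitrarily invalid variants can be combined at the exact price $C$ (Theorem 3.1). This yields a confidence interval for the causal effect, with lower bounds on its length (Theorem 3.2).
4. **Higher orders.** We find the exact worst-case probability that $k$ non-causal traits jointly erase a given fraction of an association (Theorem 3.3).

### 2.4 Source graphs

We first need two elementary lemmas that track cancellations.

**Definition 2.2.** Let $B^{\mathbf S}$ be $B$ with the columns in $\mathbf S$ set to zero. Let $A^{\mathbf S}=(I-B^{\mathbf S})^{-1}$, which exists by (A1). The *sources* of a node $t$ are
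$$Src_{\mathbf S}(t)=\{i:A^{\mathbf S}_{ti}\ne0\}.$$
For distinct $a,b\notin\mathbf S$, the *source graph* $\mathcal G_{\mathbf S}$ has nodes $\mathbf S\cup\{a,b\}$, and joins two nodes when they share a source.

**Lemma 2.1.** A member of $\mathbf S$ is a source of itself only. Moreover, $t\in Src_{\mathbf S}(t)$, and every source of $t$ has a directed path to $t$ inside $Src_{\mathbf S}(t)$.

*Proof.* For $s\in\mathbf S$, column $s$ of $I-B^{\mathbf S}$ is the $s$th unit vector, and so is column $s$ of its inverse. This gives the first claim.

Let $u$ be row $t$ of $A^{\mathbf S}$, and let $\mathbf J$ be the set of sources without the required path. Then $\mathbf J$ avoids $\mathbf S\cup\{t\}$, so $u_i=\sum_c u_cB_{ci}$ for $i\in\mathbf J$. Every $c$ with a nonzero term is both a child of $i$ and a source of $t$, and hence lies in $\mathbf J$. Thus $u_{\mathbf J}(I-B)_{\mathbf J\mathbf J}=0$, and (A1) forces $\mathbf J=\emptyset$. Since $u\ne0$, it follows that $t$ is itself a source. $\square$

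We use the following fact twice. The corner entry of the inverse of a positive definite tridiagonal matrix is, up to sign, the product of its superdiagonal entries divided by its determinant.

**Lemma 2.2.** $\mathrm{Cov}(a,b\mid\mathbf S)\ne0$ if and only if $a$ and $b$ are connected in $\mathcal G_{\mathbf S}$.

*Proof.* Put $r=A^{\mathbf S}\epsilon$. Then $Z-r=A^{\mathbf S}(B-B^{\mathbf S})Z$ is a linear function of $Z_{\mathbf S}$. The entries of $r$ are linearly independent, so $r_{\mathbf S}$ and $Z_{\mathbf S}$ span the same space. Therefore
$$\mathrm{Cov}(a,b\mid\mathbf S)=\mathrm{Cov}(r_a,r_b\mid r_{\mathbf S}).$$
Different components of $\mathcal G_{\mathbf S}$ involve disjoint sets of errors, so this vanishes when $a$ and $b$ are disconnected.

Otherwise, take a shortest path from $a$ to $b$. For each of its edges $st$, the covariance $\sum_iA^{\mathbf S}_{si}A^{\mathbf S}_{ti}\omega_i$ of $r_s$ and $r_t$ is a nonzero linear form in the variances outside $\mathbf S$. Fix $\omega$ so that none of these forms vanishes. The covariance matrix of $r$ along the path is then tridiagonal with nonzero superdiagonal. Hence $r_a$ and $r_b$ have nonzero partial covariance given the entries of $r$ in the interior of the path.

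Now let $\omega_s\to\infty$ for all $s\in\mathbf S$ off the path. This changes only the variances of those $r_s$, and $\mathrm{Cov}(r_a,r_b\mid r_{\mathbf S})$ tends to the nonzero value just found. It is therefore not identically zero, and (A2) applies. $\square$

### 2.5 Analysis of disappearing associations

**Theorem 2.1. (Disappearance)** Let $\mathbf S\subset\mathbf S'$ and let $a,b\notin\mathbf S'$ be distinct nodes. If $\mathrm{Cov}(a,b\mid\mathbf S)\ne0$ and $\mathrm{Cov}(a,b\mid\mathbf S')=0$, then some path between $a$ and $b$ is open given $\mathbf S$ and has a non-collider in $\mathbf K=\mathbf S'\setminus\mathbf S$. In particular, the disappearing half of local faithfulness holds at every order.

*Proof.* By Lemma 2.2, $b$ lies outside the component of $a$ in $\mathcal G_{\mathbf S'}$. Color red all nodes of $Src_{\mathbf S'}(t)$, for every $t$ in that component, and color the other nodes blue. Then $a$ is red, $b$ is blue, and $Src_{\mathbf S'}(t)$ has a single color for each $t\in\mathbf S'\cup\{a,b\}$.

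Let $\mathcal H$ be the subgraph of the diagram that keeps an edge if its ends have the same color or its tail is in $\mathbf K$. Any path from $a$ to $b$ in $\mathcal H$ must change color, so it has a non-collider in $\mathbf K$. It remains to find such a path that is open given $\mathbf S$.

We claim that if $t\in\mathbf S\cup\{a,b\}$ and $i\in Src_{\mathbf S}(t)$, then $\mathcal H$ contains a directed walk from $i$ to $t$ that meets $\mathbf S$ at most in its last node. Put $\Lambda=A^{\mathbf S'}(B^{\mathbf S}-B^{\mathbf S'})$. If $\Lambda_{wk}\ne0$, then $k\in\mathbf K$ and $k$ has a child in $Src_{\mathbf S'}(w)$. Since $I-\Lambda=A^{\mathbf S'}(I-B^{\mathbf S})$, we have
$$A^{\mathbf S}=(I-\Lambda)^{-1}A^{\mathbf S'}.$$
By the Cayley–Hamilton theorem, $(I-\Lambda)^{-1}$ is a polynomial in $\Lambda$. So $A^{\mathbf S}_{ti}\ne0$ yields nodes $t=k_0,k_1,\dots,k_l$, with $l\ge0$, such that every $\Lambda_{k_{j-1}k_j}\ne0$ and $i\in Src_{\mathbf S'}(k_l)$.

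Using Lemma 2.1, go from $i$ to $k_l$ inside $Src_{\mathbf S'}(k_l)$. Step to a child of $k_l$ in $Src_{\mathbf S'}(k_{l-1})$, go to $k_{l-1}$ inside that set, and continue until $t$. Every edge used belongs to $\mathcal H$. By the first claim of Lemma 2.1, only the last node can lie in $\mathbf S$. This proves the claim.

By Lemma 2.2, there is a path $a=t_0,t_1,\dots,t_n=b$ in $\mathcal G_{\mathbf S}$. Consecutive nodes share a source, necessarily outside $\mathbf S$. Join this source to both of them by the walks just constructed, and concatenate. We obtain a walk in $\mathcal H$ whose colliders are $t_1,\dots,t_{n-1}\in\mathbf S$ and whose non-colliders avoid $\mathbf S$.

Finally, a shortest open walk from $a$ to $b$ in $\mathcal H$ is a path. Indeed, suppose that $w$ occurs twice, and delete the portion in between.

- If the merged occurrence is an endpoint, there is nothing to check.
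- If it is a non-collider, then so was one of the old occurrences, and $w\notin\mathbf S$.
- If it is a collider, follow the arrows forward along the old walk from the first occurrence. We meet a collider no later than the second occurrence, so $w\in An(\mathbf S)$.

In every case the shorter walk is open, a contradiction. $\square$

**Corollary 2.1. (ExSep without faithfulness)** Let $G$ be a variant and $\mathbf K\subseteq\mathbf T\setminus\{Y\}$. If $\mathrm{Cov}(G,Y\mid\mathbf W)\ne0$ and $\mathrm{Cov}(G,Y\mid\mathbf W\cup\mathbf K)=0$, then some member of $\mathbf K$ is an ancestor of $Y$.

*Proof.* On the path from Theorem 2.1, follow the arrows out of the non-collider in $\mathbf K$. They lead to $G$, to a collider in $An(\mathbf W)$, or to $Y$. Section 2.1 excludes the first two options. $\square$

### 2.6 Analysis of emerging associations

**Theorem 2.2. (Emergence)** Suppose that the diagram is acyclic, its nodes are $\{G\}\cup\mathbf T$, and $G$ has no parents. For each trait $Y$, the following properties of the pair $(G,Y)$ are equivalent:

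1. faithfulness;
2. local faithfulness of every order;
3. the emerging half of local faithfulness of order 1.

Further independent variants with one child each can be merged into the error terms, so the theorem covers them too.

*Proof.* A nonzero partial covariance requires an open path [2], so (1) implies (2). Clearly (2) implies (3).

Assume (3). All paths below join $G$ and $Y$ unless stated otherwise. Call a set *bad* if the partial covariance given it vanishes although it leaves a path open. Suppose that $\mathbf S_0$ is bad. Let $\mathbf A=An(\{G,Y\}\cup\mathbf S_0)$, and choose a maximal bad $\mathbf S$ with $\mathbf S_0\subseteq\mathbf S\subseteq\mathbf A\setminus\{G,Y\}$. Put $\mathbf F=\mathbf A\setminus(\mathbf S\cup\{G,Y\})$. By induction in topological order, we show for each $f\in\mathbf F$ that:

- **(a)** every path open given $\mathbf S\cup\{f\}$ is open given $\mathbf S$;
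- **(b)** $f$ is a non-collider on every path open given $\mathbf S$.

Suppose that a path $\pi$ violates (a). Let $z$ be its first collider, counted from $G$, outside $An(\mathbf S)$. Then $z\in An(f)$, so $f\notin An(\mathbf S)$, and therefore $f\in An(Y)$. Take a directed path $\rho$ from $z$ through $f$ to $Y$. It avoids $An(\mathbf S)$.

Every node before $z$ on $\pi$ is $G$, a member of $An(\mathbf S)$, or a proper ancestor of $z$, so none lies on $\rho$. Following $\pi$ up to $z$ and then $\rho$ thus gives a path $\pi'$ that is open given $\mathbf S$.

Let $w$ be the node after $z$ on $\pi$, so that $w\to z$. It is not on the earlier part of $\pi$, and by acyclicity it is not on $\rho$. Hence $w$ is not on $\pi'$, and in particular $w\ne G,Y$. It is a non-collider on $\pi$, so $w\notin\mathbf S$, and it is a proper ancestor of $f$. Thus $w$ is an earlier member of $\mathbf F$, and $\pi'$ contradicts (b) for $w$. This proves (a).

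By (a) and (3), $\mathrm{Cov}(G,Y\mid\mathbf S\cup\{f\})=0$. If (b) failed, some path would remain open given $\mathbf S\cup\{f\}$. That set would be bad, contrary to maximality. This completes the induction.

Together, (a) and (b) say that $\mathbf S\cup\{f\}$ d-separates $G$ and $Y$ for each $f\in\mathbf F$. Delete $\mathbf S$ from the moral graph of $\mathbf A$. In what remains, $G$ and $Y$ are connected and every other node separates them. A shortest path between them therefore contains all remaining nodes and has no chords.

The inverse covariance matrix of $Z_{\mathbf A}$ has entries
$$\sum_{l\in\mathbf A}(I-B)_{li}(I-B)_{lj}/\omega_l .$$
For $i\ne j$, this is a nonzero function of $\omega$ exactly when $ij$ is an edge of the moral graph. So for almost all $\omega$, its block on $\mathbf A\setminus\mathbf S$ is tridiagonal with nonzero superdiagonal. The corner entry of the inverse of this block is $\mathrm{Cov}(G,Y\mid\mathbf S)$. By (A2) it is nonzero, and $\mathbf S$ is not bad, a contradiction. $\square$

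## 3 Error rate analysis

Data can show only that an association has become small. We now replace (A2) by a quantitative assumption about one variance.

### 3.1 Problem definition

Fix distinct traits $X,Y$ and a list of variants $G_1,\dots,G_m$. The variants may be correlated, and all of them may be invalid instruments. Solving the equations of all nodes except $X$ gives
$$Y=\tau X+U,$$
where $U$ is a combination of errors other than $\epsilon_X$. Here $\tau$ is the total causal effect, and $\tau=0$ if $X$ is not an ancestor of $Y$. Define the residual variance, the regression slope, and the Wald ratios by
$$v=\mathrm{Var}(X\mid\mathbf W),\qquad \beta=\frac{\mathrm{Cov}(X,Y\mid\mathbf W)}{v},\qquad \beta_j=\frac{\mathrm{Cov}(G_j,Y\mid\mathbf W)}{\mathrm{Cov}(G_j,X\mid\mathbf W)}.$$
Set $\beta_j=\infty$ if its denominator is zero.

The error $\epsilon_X$ does not enter $U$, $\mathbf W$ or any $G_j$. So neither $\beta_j$ nor $c=\mathrm{Cov}(X,U\mid\mathbf W)$ depends on $\omega_X$. In contrast, $v$ is an increasing affine function of $\omega_X$, and
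$$\beta=\tau+c/v. \tag{1}$$

**(A3)** The variance $\omega_X$ is random, and $\log v$ has a density bounded by $L$. Everything else in the model is fixed and arbitrary.

For example, suppose that $\log\omega_X$ has density at most $L_0$ and that $\epsilon_X$ always contributes at least a fraction $h$ of $v$. Then $L=L_0/h$ works. Probabilities in Sections 3.2 and 3.3 average over $\omega_X$. This is how they avoid the worst-case impossibility results of [15, 16].

### 3.2 ExSep: a calibrated test

For a hypothesized effect $t$, define
$$p_j(t)=2L\left|\log\frac{\beta-t}{\beta_j-t}\right|,\qquad P(t)=\mathrm{Simes}\big(p_1(t),\dots,p_m(t)\big).$$
We set $p_j(t)=\infty$ unless the ratio is a finite positive number. At $t=0$ this becomes
$$p_j(0)=2L\,|\log(1-\theta_j)|,\qquad \theta_j=\frac{\mathrm{Cov}(G_j,Y\mid\mathbf W,X)}{\mathrm{Cov}(G_j,Y\mid\mathbf W)}.$$
A small p-value is thus about $2L$ times the fraction of the association that survives adjustment.

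**Theorem 3.1. (Calibration)** Under (A3), each $p_j(\tau)$ is a valid p-value. Moreover, for every $L>0$ and $0<\alpha\le1/C$,
$$\sup\,\Pr\{P(\tau)\le\alpha\}=\frac{11+\sqrt{61}}{12}\,\alpha,$$
where the supremum is over all $m$ and all models. It is unchanged if the diagram must be acyclic and $X$ must have no children.

*Proof.* If $c=0$, all $p_j(\tau)$ are infinite. Otherwise, consider the indices $j$ for which $c/(\beta_j-\tau)$ is finite and positive, and let $a_j$ be its logarithm. These indices and numbers are not random. By (1),
$$p_j(\tau)=2L\,|\log v-a_j|,$$
and the remaining $p_j(\tau)$ are infinite. The event $p_j(\tau)\le\alpha$ confines $\log v$ to an interval of length $\alpha/L$, so it has probability at most $\alpha$.

Let $\nu$ have a unit mass at each $a_j$. Then $P(\tau)=Lm/M\nu(\log v)$, and Melas' inequality gives
$$\Pr\{P(\tau)<\alpha\}\le L\,|\{M\nu>Lm/\alpha\}|\le C\alpha .$$
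This holds for all $\alpha>0$, so it extends to the non-strict event.

For sharpness, fix $0<C'<C$. Choose $a_1,\dots,a_m$ such that the bounded set $E=\{M\nu>Lm/\alpha\}$ has measure greater than $C'\alpha/L$. Translate them so that $E\subset(\log(m+1),\infty)$. Let $G_1,\dots,G_m,H$ be independent with unit variance, put $g_j=e^{-a_j}$, and set
$$X=\sum_jG_j+H+\epsilon_X,\qquad Y=\sum_jg_jG_j+\Big(1-\sum_jg_j\Big)H+\epsilon_Y .$$
Here $\tau=0$, $c=1$, $\beta_j=e^{-a_j}$ and $v=m+1+\omega_X$. Let $\log v$ be uniform on a subset of $(\log(m+1),\infty)$ of measure $1/L$ that meets $E$ in measure at least $C'\alpha/L$. Then $\Pr\{P(0)\le\alpha\}\ge C'\alpha$. $\square$

Thus $C\cdot P(0)$ is a valid p-value for the hypothesis that $X$ does not affect $Y$. With 500,000 variants, the general correction [21] would be $13.7$ in place of $1.57$.

### 3.3 A confidence interval for the causal effect

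Put $d_j=|\beta_j-\beta|$ and $R=\mathrm{Simes}(d_1,\dots,d_m)$. If a fraction $q$ of the Wald ratios lie within $\delta$ of the regression slope, then $R\le\delta/q$.

**Theorem 3.2. (ExSep interval)** Let $0<\alpha<1$. Call a confidence set *valid* if it covers $\tau$ with probability at least $1-\alpha$, for all $m$ and all models satisfying (A3).

- **(a)** The interval $\beta\pm\kappa R$ is valid for $\kappa=2CL/\alpha+1$.
- **(b)** It is not valid for any $0\le\kappa<2CL/\alpha-1$.
- **(c)** Consider any valid, jointly measurable confidence set computed from the covariance matrix of $(G_1,\dots,G_m,X,Y)$, with $\mathbf W=\emptyset$. If its Lebesgue measure is always at most $2\kappa R$, then $\kappa\ge(1-o(1))\,CL/\alpha$ as $\alpha\to0$ with $L$ fixed.

So the multiplier in (a) is optimal up to an additive 2 among intervals of its form. Among all procedures it is asymptotically optimal up to a factor of 2. The $1/\alpha$ scaling is analogous to that of intervals based on one observation [24], and the proof of (c) uses Pratt's device of integrating coverage [25].

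*Proof.* Write $D=|\beta-\tau|$ and, when $D>0$, $x_j=(\beta_j-\beta)/(\beta-\tau)$. Then $|x_j|=d_j/D$, and $p_j(\tau)=2L|\log(1+x_j)|$ for $-1<x_j<\infty$.

(a) Suppose that $D>\kappa R$. For some $i$, at least $i$ variants have $d_j\le iR/m\le R<D$. Each of them satisfies
$$p_j(\tau)\le\frac{2L\,d_j}{D-d_j}\le\frac im\cdot\frac{2LR}{D-R}\le\frac im\cdot\frac\alpha C .$$
Hence $P(\tau)\le\alpha/C$, an event of probability at most $\alpha$.

(b) Choose $\alpha'\in(\alpha/C,1/C]$ such that $y=\alpha'/(2L)$ satisfies $1/y-1>\kappa$. In particular $y<1$. By Theorem 3.1, some model has $\Pr\{P(\tau)\le\alpha'\}>\alpha$. On this event $D>0$, and for some $i$, at least $i$ variants satisfy $|\log(1+x_j)|\le iy/m$. For these variants,
$$|x_j|\le e^{iy/m}-1\le\frac im\cdot\frac y{1-y}.$$
So $R\le Dy/(1-y)$, and therefore $\kappa R<D$.

(c) Fix $0<C'<C$. If $\nu$ has unit masses at the $\beta_j$, then $R=m/(2M\nu(\beta))$. We can therefore fix $\beta_1,\dots,\beta_m$ so that $E=\{\beta:R<1\}$ has measure greater than $2C'$. Choose $r$ with $E\subset[-r,r]$.

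Consider covariance matrices with
$$\mathrm{Cov}(G)=I,\quad \mathrm{Cov}(G_j,X)=1,\quad \mathrm{Cov}(G_j,Y)=\beta_j,$$
indexed by $(v,z,y)=(\mathrm{Var}\,X,\mathrm{Cov}(X,Y),\mathrm{Var}\,Y)$ in the region
$$\mathcal R=\{z/v\in E,\ \ m+1\le v\le N,\ \ N'\le y\le2N'\}.$$
For $N'$ large enough, they are positive definite on the closure of $\mathcal R$. Give $\mathcal R$ the measure $dv\,dz\,dy/v$, whose total mass is $(N-m-1)|E|N'$.

Fix $t$ and a line parallel to $(1,t,t^2)$ that meets $\mathcal R$. Take a positive definite matrix $\Sigma_0$ on this line, with $v$ slightly below all its values in $\mathcal R$. By successive regressions, construct hidden nodes $H_1,H_2$ and an error $\epsilon_Y$ of small variance such that $(G,\,H_1,\,tH_1+H_2+\epsilon_Y)$ has covariance $\Sigma_0$. The acyclic model
$$X=H_1+\epsilon_X,\qquad Y=tX+H_2+\epsilon_Y$$
has $\tau=t$, and varying $\omega_X$ traces the line beyond $\Sigma_0$. The points of $\mathcal R$ on this line at which the confidence set misses $t$ have $dv/v$-measure at most $\alpha/L$. Otherwise, placing density $L$ on them, up to total mass one, would violate validity.

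The coordinates $(v,\ z-tv,\ y-t^2v)$ have Jacobian one, and the last two label these lines. On $\mathcal R$ they range over intervals of lengths at most $(|t|+2r)N$ and $N'+t^2N$. Let $N\to\infty$, with $N'/N\to\infty$ sufficiently fast. The fraction of $\mathcal R$ on which $t$ is missed is then at most
$$\frac{\alpha(|t|+2r)}{L|E|}+o(1),$$
uniformly for bounded $t$. The confidence set has measure at most $2\kappa$ on $\mathcal R$, so Fubini's theorem gives
$$2\kappa\ge\int_{|t|\le L|E|/\alpha}\left(1-\frac{\alpha(|t|+2r)}{L|E|}\right)dt=\frac{L|E|}{\alpha}-4r .$$
Let $\alpha\to0$ and then $C'\to C$. $\square$

Sampling error can be handled with ordinary regression output. Let $\gamma_j$ be the coefficient of $G_j$ when $Y$ is regressed on $(G_j,X,\mathbf W)$. Let $\pi_j$ be its coefficient when $X$ is regressed on $(G_j,\mathbf W)$.

**Corollary 3.1.** Assume (A3). Suppose that, for every $\omega_X$, intervals for $\beta$ and for all $\gamma_j,\pi_j$ cover simultaneously with probability at least $1-\eta$. Let $\bar d_j$ be the upper limit for $|\gamma_j|$ divided by the lower limit for $|\pi_j|$, or $\infty$ if the latter is zero. Extend the interval for $\beta$ on both sides by
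$$(2CL/\alpha+1)\,\mathrm{Simes}(\bar d).$$
The result covers $\tau$ with probability at least $1-\alpha-\eta$.

*Proof.* If $\pi_j\neq0$, then $\mathrm{Cov}(G_j,Y\mid\mathbf W,X)=\mathrm{Cov}(G_j,X\mid\mathbf W)(\beta_j-\beta)$. Hence
$$d_j=\left|\frac{\gamma_j}{\pi_j}\right|\frac{\mathrm{Var}(G_j\mid\mathbf W,X)}{\mathrm{Var}(G_j\mid\mathbf W)}\le\left|\frac{\gamma_j}{\pi_j}\right|.$$
When the intervals cover, $d_j\le\bar d_j$ for every $j$, so $R\le\mathrm{Simes}(\bar d)$. Now apply Theorem 3.2(a). $\square$

Coverage requires no lower bound on instrument strength. For the length, suppose that the input intervals cover and have half-width at most $h$. Suppose also that a fraction $q$ of the variants have $\gamma_j=0$ and $|\pi_j|\ge\pi_0\ge4h$. Then $\mathrm{Simes}(\bar d)\le4h/(q\pi_0)$. The interval thus shrinks at the usual regression rate whenever a fixed fraction of sufficiently strong variants, however small, show the exact ExSep pattern.

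### 3.4 Adjusting for several traits

Let $X_1,\dots,X_k$ be traits, none of which is an ancestor of $Y$. Assume that $X_j$ is not an ancestor of $X_i$ for $j>i$. For a variant $G$, put
$$\sigma_i=\mathrm{Cov}(G,Y\mid\mathbf W,X_1,\dots,X_i),\qquad v_i=\mathrm{Var}(X_i\mid\mathbf W,X_1,\dots,X_{i-1}),$$
and assume $\sigma_0\ne0$. Only the error variances of these $k$ traits are random. As the analogue of (A3), assume that $\log v_i$ has conditional density at most $L$ given $\omega_{X_1},\dots,\omega_{X_{i-1}}$.

**Theorem 3.3. (Order $k$)** Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$. For every $\delta>0$,
$$\Pr\{|\sigma_k|\le\delta|\sigma_0|\}\le\Pr\left\{\prod_{i=1}^k\tanh\frac{U_i}{2L}\le\delta\right\}.$$
A single acyclic model attains equality for all $\delta$. As $\delta\to0$, the bound is asymptotic to
$$\frac{(2L)^k}{(k-1)!}\,\delta\log^{k-1}(1/\delta).$$

*Proof.* The recursion for partial covariances gives $\sigma_i/\sigma_{i-1}=1-c_i/v_i$, where
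$$c_i=\mathrm{Cov}(G,X_i\mid\cdot)\,\mathrm{Cov}(X_i,Y\mid\cdot)/\sigma_{i-1}$$
and the dot stands for $\mathbf W,X_1,\dots,X_{i-1}$. The errors of $X_i,\dots,X_k$ do not enter these conditioning variables, $G$, or $Y$. So $c_i$ is determined by the earlier variances.

For $0\le x<1$, the event $|1-c_i/v_i|\le x$ confines $\log v_i$ to an interval of length $2\,\mathrm{artanh}\,x$. In particular, by induction, every $\sigma_i$ is nonzero almost surely. With $\xi_i=\tanh(U_i/2L)$, the conditional probability of this event is at most
$$\min(1,2L\,\mathrm{artanh}\,x)=\Pr\{\xi_i\le x\}.$$
Replace the factors $|\sigma_i/\sigma_{i-1}|$ by independent $\xi_i$ one at a time, starting with $i=k$. No replacement decreases the probability that the product is at most $\delta$. This proves the bound.

For equality, let $G,H_1,\dots,H_k$ be independent with unit variance. Define recursively
$$Q_1=G,\qquad h_i=\mathrm{Var}(Q_i)+2,\qquad Q_{i+1}=Q_i+h_iH_i,$$
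and set
$$X_i=Q_i+H_i+\epsilon_{X_i},\qquad Y=Q_{k+1}+\epsilon_Y .$$
Write $q_i=\mathrm{Var}(Q_i\mid\cdot)$. Then $\mathrm{Cov}(G,X_i\mid\cdot)=\mathrm{Cov}(G,Q_i\mid\cdot)=\sigma_{i-1}$, so
$$c_i=q_i+h_i\ge2(q_i+1),\qquad v_i=q_i+1+\omega_{X_i}.$$
Every value $v_i>c_i/2$ therefore corresponds to a positive $\omega_{X_i}$. With $x_*=\tanh(1/2L)$, choose the variables $\log(v_i/c_i)$ independently and uniformly on $[-\log(1+x_*),-\log(1-x_*)]$. This interval has length $1/L$. The factors $|1-c_i/v_i|$ are now independent and distributed as the $\xi_i$.

Finally, $-\log\xi_i$ has density $e^{-s}g(s)$ on $s>0$, where $g$ is bounded and tends to $2L$. Its $k$-fold convolution is asymptotic to $(2L)^ks^{k-1}e^{-s}/(k-1)!$. Integrating over $s\ge\log(1/\delta)$ gives the last claim. $\square$

In the extremal model, the $k$ traits shrink the association by the factor $\tanh^k(1/2L)$ with certainty, although none of them affects anything. Order is irrelevant for exact disappearance, but it matters greatly for near disappearance. This supports the restriction to $k=1$ in [1].

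## 4 Examples

### 4.1 The role of each hypothesis

**The emerging half can fail for all variances.** Let $X=G+\epsilon_X$ and $Y=X-G+\epsilon_Y$. Then
$$\mathrm{Cov}(G,Y)=0,\qquad \mathrm{Cov}(G,Y\mid X)=-\frac{\omega_G\,\omega_X}{\omega_G+\omega_X}\neq0,$$
yet conditioning on $X$ opens no path. If $X$ is hidden, local faithfulness holds vacuously while faithfulness fails. So Theorem 2.2 does not extend to arbitrary hidden nodes.

**Theorem 2.1 needs generic variances.** Let $X=G+H+\epsilon_X$ and $Y=G+2H+\epsilon_Y$, with $G,H$ independent of unit variance. Then $\mathrm{Cov}(G,Y)=1$ and $\mathrm{Cov}(G,Y\mid X)=1-3/(2+\omega_X)$. The latter vanishes at $\omega_X=1$, although $X$ has no children.

**Theorem 2.1 needs linearity.** Let $G,Y,\epsilon_S$ be independent Gaussian variables and $K$ an independent nondegenerate Bernoulli variable. Put $S=KG+(1-K)Y+\epsilon_S$. Then $G$ and $Y$ are independent given $\{S,K\}$. Given $S=s$ alone, their joint density contains the factor
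$$p\,\varphi(s-g)+(1-p)\,\varphi(s-y),$$
where $p=\Pr\{K=1\}$ and $\varphi$ is the density of $\epsilon_S$. This is not a product of a function of $g$ and a function of $y$, so $G$ and $Y$ are dependent for all variances. The only path, $G\to S\leftarrow Y$, is open under both conditioning sets.

### 4.2 The size of the guarantees

Take $L=1$ and $\alpha=0.05$. A single prespecified variant gives a significant result only if adjustment removes about 97.5% of its association, and the multiplier in Theorem 3.2(a) is about 64. These requirements are severe, but the lower bounds show that they reflect how little (A3) assumes.

The interval does not correct for confounding. It is short when regression and a fraction of the variants agree closely, and wide otherwise. The constant $L$ cannot be estimated from a single population and should be reported as a sensitivity parameter.
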